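\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the large deviation results for triangular arrays of semiexponential random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klein, Lagnoux, and Petit determined the logarithmic upper tail of the row sums of a triangular array whose rows consist of i.i.d.\ centered random variables with a semiexponential right tail and suitable moment bounds. Three regimes occur: a Gaussian range, a maximal jump range, and a transition with a nonconvex rate function. We give a short proof of their three theorems under the same assumptions. All the upper bounds follow from one nonasymptotic inequality, obtained by applying Bernstein's inequality conditionally on the large summands. The lower bounds use only Chebyshev's inequality and the central limit theorem.
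\end{abstract}

\section{Introduction}

Since Cram\'er \cite{Cramer}, large deviations of sums of independent and identically distributed (i.i.d.) random variables have mostly been studied through the Laplace transform. This transform is infinite on $(0,\infty)$ for a semiexponential variable $X$, that is, when $\log\Prob(X\ge u)\sim-qu^{1-\eps}$ with $q>0$ and $\eps\in(0,1)$. Exact asymptotics for such sums, under more precise assumptions on the law, are due to A.V.~Nagaev \cite{Nagaev}; see also Borovkov \cite{Borovkov}. At the logarithmic scale, Brosset, Klein, Lagnoux, and Petit \cite{BKLP} describe as follows the probability that a sum of $n$ independent copies of $X$ exceeds $x_n$, when $X$ is centered and has a moment of order greater than two.
\begin{description}
\item[Maximal jump range] If $x_n\gg n^{1/(1+\eps)}$, the cost is that of one summand of size $x_n$.
\item[Gaussian range] If $n^{1/2}\ll x_n\ll n^{1/(1+\eps)}$, the cost is the same as for Gaussian summands.
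\item[Transition] If $x_n=Cn^{1/(1+\eps)}$, the deviation is shared in the cheapest way between one jump and a Gaussian contribution.
\end{description}
Klein, Lagnoux, and Petit \cite{KLP} extended these three results to triangular arrays. Their theorems are the subject of this note.

The delicate point is the upper bound at the transition. In \cite{KLP}, the probability is expanded according to the number $m$ of large summands. Large and small values of $m$ are treated separately, and the latter lead to $m$-dimensional integrals over two domains. The simplest earlier proof we know is that of \cite{BKLP}, for a fixed law. It uses the same expansion, an estimate of $m$-fold convolutions which is uniform in $m$, and a covering argument, together with one-sided versions of the G\"artner--Ellis theorem and of the contraction principle. In both papers, the maximal jump range has a separate proof. Among related works, Bakhshizadeh, Maleki, and de la Pe\~na \cite{BMP} prove a concentration inequality by truncation and show that it is sharp on either side of the transition. Jansen \cite{Jansen} obtains a large deviation principle for the order statistics at the transition, for a specific lattice law. Gantert, Prochno, and Tuchel \cite{GPT} treat random vectors away from the transition.

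Our main simplification is to condition on the large summands instead of counting them. Let $T$ be the sum and let $B$ be the total of the large summands, capped at the level $x$. Let $h(u)=q'u^{1-\eps}$ with $0<q'<q$. For a suitable variance parameter $w$, Bernstein's inequality gives
\[
\Prob(T\ge x)\le\E\bigl[e^{-(x-B)^2/(2w)}\bigr]\le e^{-J}\,\E\bigl[e^{h(B)}\bigr],
\qquad J=\inf_{0\le u\le x}\Bigl\{h(u)+\frac{(x-u)^2}{2w}\Bigr\}.
\]
Thus the variational formula for the rate appears at once. Since $h$ is subadditive, the last expectation is at most a product of one-dimensional expectations, and this product tends to $1$. This one computation replaces the expansion in $m$, the multiple integrals, and the covering argument, and it serves in all three regimes. A second simplification concerns the Gaussian lower bound. We cut the sum into blocks, for which the moment assumption of \cite{KLP} is exactly Lyapunov's condition. No truncation or change of measure is needed there.

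The ingredients are classical. The truncation at a level of order $x^\eps$, the exponential bound for the small summands, the concavity of $h$, and the lower bound by one jump are already used in \cite{BKLP,KLP}, following \cite{Nagaev}. Combining a Bernstein-type bound for a truncated part with a stretched exponential moment of the remainder is a standard way to get concentration inequalities with nonsharp constants; see, e.g., Adamczak \cite{Adamczak}. The block argument is borrowed from de Acosta's proof of the law of the iterated logarithm \cite{deAcosta}. What we have not seen elsewhere is the conditional argument displayed above, which keeps the exact rate.

Section~\ref{sec:main} recalls the three theorems and Section~\ref{sec:proofs} proves them, without using any result of \cite{KLP} or \cite{BKLP}. Section~\ref{sec:assump} records which parts of the assumptions are really needed. The application to truncated variables in \cite[Section~5]{KLP} is not revisited.

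\section{Main results}\label{sec:main}

Let $(N_n)$ be a sequence of positive integers tending to infinity. For each $n$, let $Y_{n,1},\dots,Y_{n,N_n}$ be independent copies of a centered real random variable $Y_n$, and put
\[
T_{n,k}=Y_{n,1}+\dots+Y_{n,k},\qquad T_n=T_{n,N_n}.
\]
For positive sequences, $a_n\preccurlyeq b_n$ means $\limsup a_n/b_n<\infty$. Fix $\eps\in(0,1)$, $q>0$, and $\alpha>1/2$. The assumptions are labelled as in \cite{KLP}.
\begin{description}
\item[(H1)] $\log\Prob(Y_n\ge y_n)\sim-qy_n^{1-\eps}$ whenever $N_n^{\alpha\eps}\preccurlyeq y_n\preccurlyeq N_n^\alpha$.
\item[(H2)] $\E[Y_n^2]=o(N_n^{\alpha(1+\eps)-1})$.
\item[(H2')] $\E[Y_n^2]\to\sigma^2$, where $\sigma\in(0,\infty)$.
\item[(H2+)] $\E[|Y_n|^{2+\gamma}]=o(N_n^{\gamma(1-\alpha)})$ for some $\gamma\in(0,1]$.
\end{description}
The following statements are Theorems 1, 2, and 3 of \cite{KLP}.

\begin{thm}[Maximal jump range]\label{thm:jump}
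If $\alpha>(1+\eps)^{-1}$ and \textup{(H1)} and \textup{(H2)} hold, then, for every $y\ge0$,
\[
\lim_{n\to\infty}\frac{1}{N_n^{\alpha(1-\eps)}}\log\Prob(T_n\ge N_n^\alpha y)=-qy^{1-\eps}.
\]
\end{thm}

\begin{thm}[Gaussian range]\label{thm:gauss}
If $1/2<\alpha<(1+\eps)^{-1}$ and \textup{(H1)}, \textup{(H2')}, and \textup{(H2+)} hold, then, for every $y\ge0$,
\[
\lim_{n\to\infty}\frac{1}{N_n^{2\alpha-1}}\log\Prob(T_n\ge N_n^\alpha y)=-\frac{y^2}{2\sigma^2}.
\]
\end{thm}

\begin{thm}[Transition]\label{thm:trans}
If $\alpha=(1+\eps)^{-1}$ and \textup{(H1)}, \textup{(H2')}, and \textup{(H2+)} hold, then, for every $y\ge0$,
\[
\lim_{n\to\infty}\frac{1}{N_n^{(1-\eps)/(1+\eps)}}\log\Prob(T_n\ge N_n^\alpha y)
=-\inf_{0\le\theta\le1}\Bigl\{q(\theta y)^{1-\eps}+\frac{(1-\theta)^2y^2}{2\sigma^2}\Bigr\}=:-I(y).
\]
\end{thm}

\section{Proofs}\label{sec:proofs}

We write $N$ for $N_n$ and fix $y>0$. The case $y=0$ then follows, because $\Prob(T_n\ge N^\alpha y)\le\Prob(T_n\ge0)\le1$ and the three rates tend to $0$ with $y$.

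\subsection{An upper bound common to the three regimes}

We use Bernstein's inequality in the following form (see \cite[Chapter~2]{BLM} for sharper ones). Let $a,s>0$, and let $U_1,\dots,U_N$ be independent with $U_i\le a$, $\E[U_i]\le0$, and $\sum_i\E[U_i^2]\le s$. Then, for $t\ge0$,
\begin{equation}\label{eq:bernstein}
\Prob(U_1+\dots+U_N\ge t)\le\exp\Bigl(-\frac{t^2}{2(s+at)}\Bigr).
\end{equation}
Indeed, let $\lambda=t/(s+at)$. Taylor's formula gives $e^{\lambda U_i}\le1+\lambda U_i+e^{\lambda a}\lambda^2U_i^2/2$, and $e^{\lambda a}\le(1-\lambda a)^{-1}=(s+at)/s$. Hence $\prod_i\E[e^{\lambda U_i}]\le e^{\lambda^2(s+at)/2}=e^{\lambda t/2}$, and Markov's inequality yields \eqref{eq:bernstein}.

\begin{lem}\label{lem:upper}
Let $T$ be the sum of independent copies $X_1,\dots,X_N$ of a centered random variable $X$ with $0<\E[X^2]<\infty$. Let $0<a\le x$ and $0<q'<q''$, and suppose that
\begin{equation}\label{eq:tail}
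\Prob(X\ge u)\le e^{-q''u^{1-\eps}}\qquad\text{for all }u\in[a,x].
\end{equation}
Then, with $w=N\E[X^2]/\Prob(X<a)+ax$,
\begin{equation}\label{eq:upper}
\log\Prob(T\ge x)\le-\inf_{0\le u\le x}\Bigl\{q'u^{1-\eps}+\frac{(x-u)^2}{2w}\Bigr\}+Nq'x^{1-\eps}e^{-(q''-q')a^{1-\eps}}.
\end{equation}
\end{lem}

\begin{proof}
Let $h(u)=q'u^{1-\eps}$, let $J$ be the infimum in \eqref{eq:upper}, and set
\[
U_i=X_i\ind_{X_i<a},\qquad V_i=X_i\ind_{X_i\ge a},\qquad B=x\wedge(V_1+\dots+V_N).
\]
Given $V=(V_1,\dots,V_N)$, the $U_i$ are independent, and each of them either vanishes (if $V_i\ne0$) or has the law of $X$ given $X<a$ (if $V_i=0$). This law has second moment at most $\E[X^2]/\Prob(X<a)$, and nonpositive mean because $\E[U_1]=-\E[V_1]\le0$. If $B<x$, the event $T\ge x$ reads $\sum_iU_i\ge x-B$. So \eqref{eq:bernstein} and the definition of $J$ give
\[
\Prob(T\ge x\mid V)\le e^{-(x-B)^2/(2w)}\le e^{-J+h(B)}.
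\]
This also holds if $B=x$, the first inequality being trivial. Since $u\mapsto h(x\wedge u)$ is subadditive on $[0,\infty)$, we have $h(B)\le\sum_ih(x\wedge V_i)$. Taking expectations,
\[
\Prob(T\ge x)\le e^{-J}\,\E\bigl[e^{h(x\wedge V_1)}\bigr]^N.
\]
For $0<u\le x$, we have $e^{h(u)}\Prob(V_1\ge u)\le e^{h(u\vee a)}\Prob(X\ge u\vee a)\le e^{-(q''-q')a^{1-\eps}}$ by \eqref{eq:tail}. Therefore
\[
\E\bigl[e^{h(x\wedge V_1)}\bigr]=1+\int_0^xh'(u)e^{h(u)}\Prob(V_1\ge u)\,du\le1+h(x)e^{-(q''-q')a^{1-\eps}},
\]
and \eqref{eq:upper} follows from $\log(1+t)\le t$.
\end{proof}

Now assume (H1), and (H2) or (H2'). Fix $0<q'<q''<q$ and $\delta>0$. We apply the lemma with
\[
X=Y_n,\qquad x=N^\alpha y,\qquad a=\delta N^{\alpha\eps}/y.
\]
For large $n$, we have $a\le x$ and $0<\E[Y_n^2]<\infty$, and \eqref{eq:tail} holds. Indeed, if \eqref{eq:tail} failed at some $y_n\in[a,x]$ for infinitely many $n$, these points, completed by $y_n=x$ for the other $n$, would contradict (H1). As $a$ grows like a power of $N$, the last term of \eqref{eq:upper} tends to $0$, and $\Prob(Y_n<a)\to1$. For $p,r>0$, put
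\[
F(p,r)=\inf_{0\le\theta\le1}\Bigl\{p(\theta y)^{1-\eps}+\frac{(1-\theta)^2y^2}{2r}\Bigr\}.
\]
Setting $u=\theta x$ in \eqref{eq:upper}, we get, for any speed $v_n\to\infty$,
\begin{equation}\label{eq:master}
\frac1{v_n}\log\Prob(T_n\ge N^\alpha y)\le-F\Bigl(\frac{q'N^{\alpha(1-\eps)}}{v_n},\frac{v_nw_n}{N^{2\alpha}}\Bigr)+o(1),
\end{equation}
where
\[
w_n=(1+o(1))N\E[Y_n^2]+\delta N^{\alpha(1+\eps)}.
\]
The function $F$ is continuous, as the minimum of a jointly continuous function over a compact set. Distinguishing $\theta\ge\eta$ from $\theta<\eta$, we also have
\begin{equation}\label{eq:F}
F(p,r)\ge\min\Bigl\{p(\eta y)^{1-\eps},\frac{(1-\eta)^2y^2}{2r}\Bigr\}\qquad\text{for all }\eta\in(0,1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:jump} (Maximal jump regime)}

Take $v_n=N^{\alpha(1-\eps)}$. By (H2), the right-hand side of \eqref{eq:master} tends to $-F(q',\delta)$. Given $\eta\in(0,1)$, this is at most $-q'(\eta y)^{1-\eps}$ for $\delta$ small enough, by \eqref{eq:F}. Letting $\eta\to1$ and $q'\to q$ gives the upper bound.

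For the lower bound, independence gives, for every $\theta>0$,
\begin{equation}\label{eq:jump}
\Prob(T_n\ge N^\alpha y)\ge\Prob(Y_n\ge\theta N^\alpha y)\,\Prob\bigl(T_{n,N-1}\ge(1-\theta)N^\alpha y\bigr).
\end{equation}
By (H1), the logarithm of the first factor is equivalent to $-q(\theta y)^{1-\eps}N^{\alpha(1-\eps)}$. If $\theta>1$, the second factor tends to $1$ by Chebyshev's inequality, since $N\E[Y_n^2]=o(N^{2\alpha})$. It remains to let $\theta\downarrow1$. \qed

\subsection{Proof of Theorem \ref{thm:gauss} (Gaussian regime)}

Take $v_n=N^{2\alpha-1}$. In \eqref{eq:master}, the arguments of $F$ are $q'N^{1-\alpha(1+\eps)}\to\infty$ and $w_n/N\to\sigma^2$. By \eqref{eq:F}, the upper limit of the right-hand side is at most $-(1-\eta)^2y^2/(2\sigma^2)$. Letting $\eta\to0$ gives the upper bound. The lower bound is the case $M=N$, $z=y$ of the next lemma.

\begin{lem}\label{lem:lower}
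Let $1/2<\alpha<1$ and assume \textup{(H2')} and \textup{(H2+)}. For $M=N$ or $M=N-1$, and for every $z>0$,
\[
\liminf_{n\to\infty}\frac1{N^{2\alpha-1}}\log\Prob(T_{n,M}\ge N^\alpha z)\ge-\frac{z^2}{2\sigma^2}.
\]
\end{lem}

\begin{proof}
Let $G$ be a standard Gaussian variable. Under (H2'), Lyapunov's central limit theorem \cite[Theorem~27.3]{Billingsley} states that $T_{n,\ell_n}/\sqrt{\ell_n}\to\sigma G$ in law, for any integers $1\le\ell_n\le N$ such that $\E[|Y_n|^{2+\gamma}]=o(\ell_n^{\gamma/2})$.

Fix $K>0$. Split the $M$ summands into $k=\lfloor N^{2\alpha-1}/K^2\rfloor$ blocks, each of length $\lfloor M/k\rfloor$ or $\lceil M/k\rceil$. Either length $\ell_n$ satisfies
\[
\sqrt{\ell_n}\sim KN^{1-\alpha}\qquad\text{and}\qquad N^\alpha z/k\sim Kz\sqrt{\ell_n}.
\]
So (H2+) is Lyapunov's condition, and $\Prob(T_{n,\ell_n}\ge N^\alpha z/k)\to\Prob(\sigma G\ge Kz)$. If each of the $k$ independent block sums is at least $N^\alpha z/k$, then $T_{n,M}\ge N^\alpha z$. Hence
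\[
\liminf_{n\to\infty}\frac1{N^{2\alpha-1}}\log\Prob(T_{n,M}\ge N^\alpha z)\ge\frac1{K^2}\log\Prob(\sigma G\ge Kz),
\]
and the right-hand side tends to $-z^2/(2\sigma^2)$ as $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trans} (Transition)}

Now $\alpha(1+\eps)=1$. Take $v_n=N^{(1-\eps)/(1+\eps)}$, which equals both $N^{\alpha(1-\eps)}$ and $N^{2\alpha-1}$. By (H2'), the right-hand side of \eqref{eq:master} tends to $-F(q',\sigma^2+\delta)$. Letting $\delta\to0$ and $q'\to q$ gives the upper bound $-F(q,\sigma^2)=-I(y)$.

Conversely, let $\theta\in(0,1)$. By \eqref{eq:jump}, (H1), and Lemma~\ref{lem:lower} with $M=N-1$ and $z=(1-\theta)y$,
\[
\liminf_{n\to\infty}\frac1{v_n}\log\Prob(T_n\ge N^\alpha y)\ge-q(\theta y)^{1-\eps}-\frac{(1-\theta)^2y^2}{2\sigma^2}.
\]
By continuity, the supremum of the right-hand side over $\theta\in(0,1)$ is $-I(y)$. \qed

\section{About the assumptions}\label{sec:assump}

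As observed in \cite[Section~4]{KLP}, assumption (H1) may be replaced by the following pair.
\begin{description}
\item[(H1a)] $\log\Prob(Y_n\ge y_n)\sim-qy_n^{1-\eps}$ whenever $N_n^\alpha\preccurlyeq y_n\preccurlyeq N_n^\alpha$.
\item[(H1b)] $\limsup y_n^{-(1-\eps)}\log\Prob(Y_n\ge y_n)\le-q$ whenever $N_n^{\alpha\eps}\preccurlyeq y_n\preccurlyeq N_n^\alpha$.
\end{description}
The proof above covers this refinement. It also allows (H2+) to be replaced by a condition of Lindeberg type, which (H2+) implies.
\begin{description}
\item[(L)] $\E\bigl[Y_n^2\ind_{|Y_n|>\eta N_n^{1-\alpha}}\bigr]\to0$ for every $\eta>0$.
\end{description}

\begin{thm}
Theorems~\ref{thm:jump}, \ref{thm:gauss}, and \ref{thm:trans} remain true with \textup{(H1a)} and \textup{(H1b)} in place of \textup{(H1)}, and with \textup{(L)} in place of \textup{(H2+)}, the other assumptions being unchanged. In Theorem~\ref{thm:gauss}, \textup{(H1a)} may be omitted.
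\end{thm}

\begin{proof}
The verification of \eqref{eq:tail} uses only (H1b). The positivity of $\E[Y_n^2]$ for large $n$ follows from either (H1a) or (H2'). The only other use of (H1) is for the first factor of \eqref{eq:jump}; it requires only (H1a) and does not occur in the Gaussian range. Finally, (H2+) serves only for the central limit theorem in Lemma~\ref{lem:lower}. Since $\sqrt{\ell_n}\sim KN_n^{1-\alpha}$, (H2') and (L) give $\E[Y_n^2\ind_{|Y_n|>\eta\sqrt{\ell_n}}]\to0$ for every $\eta>0$, with $\E[Y_n^2]\to\sigma^2>0$. Under these conditions, Lindeberg's theorem \cite[Theorem~27.2]{Billingsley} yields the same convergence $T_{n,\ell_n}/\sqrt{\ell_n}\to\sigma G$.
\end{proof}

In particular, if the $Y_n$ all have the law of one centered variable $Y$ with $\log\Prob(Y\ge u)\sim-qu^{1-\eps}$, then $\E[Y^2]<\infty$ is the only moment assumption needed in the three regimes.

\end{document}
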